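# A square-root law for probabilistic commitments in acyclic networks of agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic commitment summarizes a provider's plan so that its recipient can plan locally. Zhang, Durfee and Singh analyzed the resulting suboptimality for one provider and one recipient, and asked how much a commitment must specify to keep it small. We study this question for acyclic networks in which recipients are also providers. Commitments are passed downstream once, and the largest suboptimality of any agent must be at most $\epsilon$ in expectation. Let $k$ be the number of agents whose best policy depends on the influence of their providers.

When each agent has at most two providers and each precondition has one possible toggling time, we prove that $O(\epsilon^{-2}\sqrt{k\log k})$ bits per commitment suffice, however large the network is. For a small constant $\epsilon$, we prove that $\Omega(\sqrt k/\log^{3/2}k)$ bits are necessary on such networks of $\mathrm{poly}(k)$ agents, for every commitment language and every interpretation. Deterministic commitments need length nearly linear in the number of agents, even when $k=1$. On chains of $n$ agents with achievement commitments and polynomial horizon, the required length is $\sqrt n$ up to logarithmic factors, provided that policies are deterministic and act optimally once the precondition arrives.

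**Keywords:** Probabilistic commitment; Multiagent planning; Influence abstraction; Communication complexity; Adaptive data analysis

## 1. Introduction

### 1.1. Motivation

Agents that depend on one another can avoid planning jointly by exchanging commitments. In a probabilistic commitment $(T,p)$, a *provider* promises that a precondition wanted by a *recipient* will hold at time $T$ with probability at least $p$. The attraction is locality. The recipient need not know the provider's model, and the promise is equally short whether the system has two agents or a million.

Zhang, Durfee and Singh [1] measured what this abstraction costs a single recipient. They bounded its suboptimality for commitments of achievement, and showed that the bound fails for commitments of maintenance under several natural interpretations. They then asked how much more a commitment must specify to guarantee a desired suboptimality, and left combinations of commitments for future study.

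Combinations raise a difficulty of their own. Suppose a workshop needs a part from either of two couriers, each of whom delivers with probability $1/2$. If the couriers travel independently, the part arrives with probability $3/4$. If both are waiting for the same ferry, it may arrive with probability $1/2$. Their commitments do not say which is the case, so the workshop cannot give its own customer an accurate probability.

A natural remedy is to simulate numbered scenarios. The ferry reports what it does in each scenario, the couriers report what they then do, and so on. This preserves correlations. However, once agents choose their plans by looking at the scenarios, the scenarios stop being a fair sample for those plans, and the bias accumulates downstream. We show that this effect determines the worst-case length of commitments in every language.

### 1.2. Contributions

We let a commitment be an arbitrary message. Agents plan in topological order, each knowing its own model and the commitments it has received. Suboptimality is measured as in [1], against the best response to the true influence. We call an agent *reliant* if none of its policies is optimal for all influences.

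Our central claim is that ***keeping every agent nearly optimal in this setting takes commitments whose worst-case length grows as the square root of the number of reliant agents.***

Call a network *simple* if each agent has at most two providers and each precondition has one possible toggling time. The table gives our bounds for $n$ agents, at most $k$ of them reliant, and a sufficiently small constant suboptimality.

| Setting | Bits sufficient | Bits necessary |
|---|---|---|
| Simple networks, deterministic schemes | $O(n\log n)$ | $\Omega(n/\log^4n)$, with $k=1$ |
| Simple networks, randomized schemes | $O(\sqrt{k\log k})$, for any $n$ | $\Omega(\sqrt k/\log^{3/2}k)$, with $n=\mathrm{poly}(k)$ |
| Achievement chains with polynomial horizon, deterministic policies that replan on arrival | $O(\sqrt n\log^{5/2}n)$ | $\Omega(\sqrt n\log n)$ |

The upper bound extends to all acyclic networks, with a factor that depends on the number of possible toggling times (Theorem 1).

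The main result is the lower bound in the second row (Theorem 3). It allows shared randomness during planning, unlimited computation, and arbitrary randomized local policies. It holds for both achievement and maintenance. In the hard networks, each reliant agent needs only one accurate pair $(T,p)$. The cost lies in enabling its provider to know $p$.

### 1.3. Related work

Probabilistic commitments were developed in [2,3], and methods for choosing one appear in [3,4]. Influence-based abstraction [5,6] identifies the distribution that an agent needs in order to best respond. Congeduti et al. [7] bound the loss from approximating that distribution, and our Lemma 1 is an elementary bound of this kind. Our concern is how much must be communicated when such approximations are built from one another. Planning against fixed scenarios is familiar from PEGASUS [8].

Our upper bound applies ideas from adaptive data analysis. Dwork et al. [9] showed that noise permits a sample to be reused, and Bassily et al. [10] sharpened the resulting square-root bounds. Our proof follows the information-theoretic method of [11,12] and uses the dyadic decomposition of [13].

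For lower bounds, Hardt and Ullman [14] and Steinke and Ullman [15] used fingerprinting codes [16] to show that a sample wears out after polynomially many adaptive queries. The quadratic bound is from [15], and we borrow its idea of retiring sample points with large scores. The closest result to ours is by Kaplan et al. [17], who combined this approach with bounded-storage encryption [18] to obtain memory lower bounds for adversarial streams. We also use keys in the manner of garbled circuits [19], and reliable computation with noisy gates [20,21].

The lower bounds of [14,15,17] use an adversary who observes the answers and then chooses the next query. A network of agents is fixed in advance. Each agent can inspect the consequences of actions it does not take, and a scheme can instruct agents to randomize or to deviate slightly. Overcoming these differences is the new part of our argument.

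## 2. Preliminaries

In this section we extend the setting of [1] to networks. We write $\log$ for the base-two logarithm and $[n]$ for $\{1,\dots,n\}$.

### 2.1. Networks and influences

A *network* consists of agents $1,\dots,n$ and a horizon $H$. The providers of agent $i$ are a subset of the earlier agents. Agent $i$ has a finite Markov decision process (MDP) whose total reward lies in $[0,1]$. It observes its own state and the current features of its providers.

Its own state includes a feature $u_i\in\{u^-,u^+\}$ that toggles at most once, at a time $\tau_i\in[H+1]$, where $H+1$ means never. An *achievement* feature starts at $u^-$ and a *maintenance* feature starts at $u^+$. We use the following form of the assumptions in [1].

**Assumption 1.** Changing a provider's feature from $u^-$ to $u^+$ does not lower the recipient's reward, remove any of its actions, or change the transitions of actions that were already available.

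In words, features are preconditions, and a recipient is free to ignore one that holds.

A policy may depend on the agent's history and on private random coins. Let $\mathcal X_i$ be the product of the sets of possible toggling times of agent $i$'s providers. An *influence* is a distribution $\mu$ on $\mathcal X_i$. If $f_\pi(x)\in[0,1]$ is the expected reward of policy $\pi$ given toggling times $x$, then its value is
$$V^\pi(\mu)=\sum_x\mu(x)f_\pi(x).$$

Once policies $\pi_1,\dots,\pi_n$ are fixed, the toggling times form a Bayesian network. The policies of the earlier agents determine the *true influence* $\mu_i$ on agent $i$, and
$$\mathrm{Suboptimality}_i=\max_\pi V^\pi(\mu_i)-V^{\pi_i}(\mu_i).$$

An agent is *reactive* if it has a policy that is optimal for every influence, and *reliant* otherwise. In a simple network, each feature toggles at one known time or never. We then identify it with a *bit*, equal to 1 when its final value is $u^+$.

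### 2.2. Commitment schemes

The *public data* are the graph, the horizon, the type and possible toggling times of each feature, and a bound $k$ on the number of reliant agents. Each MDP is private.

**Definition 1.** In a *commitment scheme of size $b$*, the agents plan in order. Each agent chooses its policy and sends a $b$-bit commitment to each of its recipients. It may use the public data, its own MDP, the commitments it has received, and private or shared planning coins. The scheme is *deterministic* if it uses no planning coins. Its *risk* on a network is
$$\mathbb E\Big[\max_i\ \mathrm{Suboptimality}_i\Big],$$
where the expectation is over the planning coins.

This covers pairs $(T,p)$, specifications at many time steps, and any strategy for interpreting them.

### 2.3. The approximate influence

Consider an agent with one provider, whose feature is of achievement type. We call its policy *opportunistic* if it is deterministic and acts optimally from the moment the feature toggles. Recipients in [1] behave this way, since they replan after an unexpected toggle. By backward induction, every influence has an optimal policy that is opportunistic.

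For a family $\mathcal E$ of events, write $\|\mu-\nu\|_{\mathcal E}=\max_{E\in\mathcal E}|\mu(E)-\nu(E)|$.

**Lemma 1.** *Let $\pi$ be optimal for $\widehat\mu$. Its suboptimality under $\mu$ is at most $2\|\mu-\widehat\mu\|_{\mathcal E}$ in each of the following cases:*

*(a) $\mathcal E$ consists of all events;*

*(b) the agent has one provider, with an achievement feature, $\pi$ is opportunistic, and $\mathcal E$ consists of the events $\{\tau\le T\}$ for $T\in[H]$.*

**Proof.** In case (a), the value of any policy differs between $\mu$ and $\widehat\mu$ by at most $\|\mu-\widehat\mu\|_{\mathcal E}$, because its rewards lie in $[0,1]$. Apply this to $\pi$ and to an optimal policy for $\mu$.

In case (b), $f_\pi$ is non-increasing for every opportunistic $\pi$, by the argument of [1, Lemma 2]. Indeed, if the feature arrives at time $t$, the agent could ignore it for one step and obtain at least $f_\pi(t+1)$. Hence $f_\pi$ is a constant plus a nonnegative combination of the indicators of $\{\tau\le T\}$, with total weight at most one. The argument for (a) now applies to opportunistic policies. □

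Two baselines follow.

**Proposition 1.** *On simple networks, a deterministic scheme of size $O(n\log(n/\epsilon))$ has risk at most $\epsilon$. Size $O(\log(n/\epsilon))$ suffices if every agent has at most one provider.*

**Proof.** Each agent forwards the conditional probability tables of its own bit and of its ancestors' bits, rounded to within $\epsilon/(2n)$. Coupling the bits in order shows that every influence is then known to within $\epsilon/2$ in total variation.

With one provider, each agent sends only the probability of its own bit, computed from the number it received and rounded in the same way. Each agent adds at most $\epsilon/(2n)$ to the error. In both cases agents plan optimally for their estimates, and Lemma 1(a) applies. □

## 3. Bounding suboptimality with scenario commitments

### 3.1. The scenario scheme

In this scheme a commitment is a list of $N$ toggling times, one for each scenario. Reliant agents add noise to what they learn from the lists, which keeps the lists representative for later agents.

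For each reliant agent $i$, fix a family $\mathcal E_i$ as in Lemma 1. Fix also nonnegative unit vectors $\phi_i(x)$, and vectors $\ps_{}$-indexed by events, written $\psi_E$, of Euclidean norm at most $\Gamma$, such that
$$1_E(x)=\langle\psi_E,\phi_i(x)\rangle\qquad(E\in\mathcal E_i,\ x\in\mathcal X_i).$$

**Definition 2.** In the *scenario scheme* with parameters $N$ and $\sigma$, agent $i$ proceeds as follows.

1. For each $s\in[N]$, it collects the $s$th entries of its providers' lists into $x_{i,s}\in\mathcal X_i$.
2. If reactive, it adopts a fixed policy that is optimal for all influences. If reliant, it computes
$$y_i=\frac1N\sum_s\phi_i(x_{i,s})+Z_i,\qquad Z_i\sim\mathcal N(0,\sigma^2I).$$
It chooses an influence $\widehat\mu_i$ minimizing $\max_{E\in\mathcal E_i}|\widehat\mu_i(E)-\langle\psi_E,y_i\rangle|$, and adopts an optimal policy for $\widehat\mu_i$.
3. For each $s$, it simulates its policy against $x_{i,s}$ using a fresh random seed $\omega_{i,s}$. It sends the list of its $N$ resulting toggling times.

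Ties are broken by a fixed rule, and policies are chosen to be opportunistic where that notion applies.

### 3.2. Bounding the risk

**Lemma 2.** *Let $\Lambda\ge\ln(2k\max_i|\mathcal E_i|)$. The scenario scheme has risk at most $\epsilon$ if*
$$\sigma=\frac{\epsilon}{8\Gamma\sqrt{2\Lambda}},\qquad N\ge\frac{64}{\epsilon^2}\big(\Gamma\sqrt{2k\Lambda}+\Lambda\big).$$

**Proof.** Let $Y$ collect the vectors $y_i$, let $\omega_s=(\omega_{i,s})_i$, and let $\omega=(\omega_s)_s$. All policies are functions of $Y$. Thus $x_{i,s}=\chi_i^Y(\omega_s)$, where the function $\chi_i^Y$ depends only on the $y_j$ with $j<i$. Applied to a fresh seed vector, $\chi_i^Y$ has distribution $\mu_i$.

We first bound the information that $Y$ carries about $\omega$, in nats. With the earlier $y_j$ held fixed, changing one $\omega_s$ moves the mean of $y_i$ by at most $\sqrt2/N$. By the chain rule, the relative entropy between the two resulting laws of $Y$ is at most $k/(N\sigma)^2$. Convexity gives the same bound for $I(\omega_s;Y\mid\omega_{-s})$. Since the $\omega_s$ are independent,
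$$I(\omega;Y)\le\sum_sI(\omega_s;Y\mid\omega_{-s})\le\frac{k}{N\sigma^2}.$$

Define the sampling error and the noise error, with maxima over reliant $i$ and $E\in\mathcal E_i$:
$$D=\max_{i,E}\Big|\frac1N\sum_s1_E\big(\chi_i^Y(\omega_s)\big)-\mu_i(E)\Big|,\qquad D'=\max_{i,E}|\langle\psi_E,Z_i\rangle|.$$
If $\omega$ were independent of $Y$, Hoeffding's lemma would give $\ln\mathbb Ee^{tD}\le\Lambda+t^2/(8N)$ for all $t>0$. The Donsker–Varadhan inequality therefore gives, under the actual joint law,
$$t\,\mathbb ED\le I(\omega;Y)+\Lambda+\frac{t^2}{8N}.$$
Optimizing over $t$ yields
$$\mathbb ED\le\sqrt{\frac{k}{2N^2\sigma^2}+\frac{\Lambda}{2N}}\le\frac\epsilon8.$$
The Gaussian maximal inequality gives $\mathbb ED'\le\sigma\Gamma\sqrt{2\Lambda}=\epsilon/8$.

The true influence has objective value at most $D+D'$ in step 2, so $\|\widehat\mu_i-\mu_i\|_{\mathcal E_i}\le2(D+D')$. By Lemma 1, the risk is at most $4\,\mathbb E(D+D')\le\epsilon$. □

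**Theorem 1.** *Let $k,H\ge2$ and $0<\epsilon<1$. On every acyclic network with at most $k$ reliant agents, the scenario scheme attains risk at most $\epsilon$ with*

*(a) $N=O\big(\epsilon^{-2}\sqrt{km(m+\log k)}\big)$, if $|\mathcal X_i|\le m$ for every reliant agent;*

*(b) $N=O\big(\epsilon^{-2}\sqrt{k\log(kH)}\,\log H\big)$, if every reliant agent has one provider, with an achievement feature.*

*In particular, size $O(\epsilon^{-2}\sqrt{k\log k})$ suffices on simple networks.*

**Proof.** For (a), use all events. Let $\phi_i(x)$ be the standard basis vector for $x$, and let $\psi_E$ be the indicator of $E$. Then $\Gamma=\sqrt m$ and $\Lambda=O(m+\log k)$.

For (b), use the events $\{\tau\le T\}$ and put $d=\lceil\log(H+1)\rceil+1$. Each time lies in $d$ dyadic subintervals of $[2^{d-1}]$, and each initial segment is a disjoint union of at most $d$ of them. Let $\phi_i(x)$ be $d^{-1/2}$ times the indicator of the intervals containing $x$. Let $\psi_E$ be $d^{1/2}$ times the indicator of the intervals partitioning $E$. Then $\Gamma=d$ and $\Lambda=\ln(2kH)$.

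Both claims follow from Lemma 2. In a simple network, $m\le4$ and each list entry is one bit. □

## 4. Lower bounds on commitment size

A general commitment need not be a list of scenarios. We therefore build a game in which any short message is essentially a short list of sample points, and in which using a point wears it out. We then embed the game in networks.

### 4.1. A relay game

Let $R$ be a large power of four. Put $\theta=10\sqrt R$ and $\ell=10\log R$. A *node* is a triple $v=(h,j,z)$ consisting of a *branch* $h\in[R^2]$, a *token* $j\in[R]$, and an integer *score* $z\in[-\theta,\theta]$. There are at most $R^4$ nodes. A node is *retired* if $|z|=\theta$.

Initially each node receives an independent uniform *key* $\lambda_1(v)\in\{0,1\}^\ell$. For each round $r\in[R]$, draw the following, independently except as stated:

- a *bias* $\beta_{r,h}$, uniform on $[-1,1]$, for each branch;
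- *signs* $q_r(v),q'_r(v)\in\{\pm1\}$ for each node, which equal 1 at retired nodes and otherwise are independent given the biases, with mean $\beta_{r,h}$;
- a uniformly random map $F_r:[R^2]\times\{\pm1\}\to[R^2]$;
- a uniform key $\lambda_{r+1}(v)\in\{0,1\}^\ell$ for each node;
- a uniform *pad* $\kappa_r(v,x)=(\kappa^0,\kappa^{+1},\kappa^{-1})\in\{\pm1\}\times\{0,1\}^\ell\times\{0,1\}^\ell$ for each node $v$ and each $x\in\{0,1\}^\ell$.

For an *answer* $a\in\{\pm1\}$, define
$$\mathrm{next}_r(v,a)=\Big(F_r(h,a),\ j,\ z+a\,\frac{q_r(v)-q_r'(v)}2\Big).$$
The successors of a retired node are retired. Writing $v'=\mathrm{next}_r(v,a)$, form the tables
$$
\begin{aligned}
\mathrm{Start}(j)&=\lambda_1(1,j,0),\\
\mathrm{Pad}_r(v,x)&=\kappa_r(v,x),\\
\mathrm{Ask}_r(v)&=q_r(v)\,\kappa_r^0(v,\lambda_r(v)),\\
\mathrm{Move}_r(v,a)&=\big(v',\ \lambda_{r+1}(v')\oplus\kappa_r^a(v,\lambda_r(v))\big).
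\end{aligned}
$$
The Ask entry of $v$ and the second components of its two Move entries are the *ciphertexts* of $v$.

Someone who holds $(v,\lambda_r(v))$ can look up the pad, recover $q_r(v)$ from Ask, and, given $a$, recover $(v',\lambda_{r+1}(v'))$ from Move. We call this *walking a token*. It requires carrying only $O(\log R)$ bits from one table to the next.

A *reader with memory $B$* sees the tables one at a time, each in full, in the order $\mathrm{Start},\mathrm{Pad}_1,\mathrm{Ask}_1,\mathrm{Move}_1,\mathrm{Pad}_2,\dots$. It has unlimited computation and free access to a random string, but retains only $B$ bits between tables. On seeing $\mathrm{Ask}_r$, it outputs an answer $a_r$.

The answers determine the current branch and the positions of the tokens:
$$h_1=1,\quad h_{r+1}=F_r(h_r,a_r),\qquad v_{1,j}=(1,j,0),\quad v_{r+1,j}=\mathrm{next}_r(v_{r,j},a_r).$$
The reader tries to guess the sign of $\bar q_r=R^{-1}\sum_jq_r(v_{r,j})$. Its loss is
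$$\Phi=\frac1R\sum_{r=1}^R\big(|\bar q_r|-a_r\bar q_r\big)\in[0,2].$$

All tables are fixed before the reader starts. The branches do the work of an adaptive adversary. A reader could protect a token from retirement by walking it with a false answer, but the token would then almost certainly enter a branch whose biases are irrelevant.

### 4.2. Short messages expose few nodes

Fix a deterministic reader, and let $s_r$ be its memory just before $\mathrm{Pad}_r$. We define a *censored game* one round at a time.

Suppose the rounds before $r$ have been defined. Call a pair $(v,x)$ *listed for $s$* if, in the censored game,
$$\Pr(\lambda_r(v)=x\mid s_r=s)>R^{-4}.$$
Nothing is listed for a value $s$ of probability zero. A node $v$ is *exposed* if $(v,\lambda_r(v))$ is listed for $s_r$. Let $X_r$ be the set of exposed nodes. Round $r$ then proceeds as usual, except that the ciphertexts of unexposed nodes are replaced by independent uniform values.

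Let $\mathcal F_r$ denote everything drawn before round $r$. It determines $\lambda_r$, $s_r$, $X_r$, and the positions $v_{r,j}$.

**Lemma 3.** *If $B\le R$, the laws of $\Phi$ in the original and censored games are within $R^{-1/2}$ in total variation.*

**Proof.** Let $G_r$ be the game in which only the first $r$ rounds are censored. We compare $G_{r-1}$ and $G_r$, in which $\mathcal F_r$ has the same law.

Condition on $\mathcal F_r$, and write $s=s_r$. The memory $s'$ after $\mathrm{Pad}_r$ is a function of $s$ and $\kappa=\kappa_r$. Let $L$ be the set of pairs listed for $s$, and let $U=\{(v,\lambda_r(v)):v\notin X_r\}$.

In $G_{r-1}$, the rest of the game, including $\Phi$, depends on $\kappa$ only through $(s',\kappa_L,\kappa_U)$. Replacing $\kappa_U$ in this triple by an independent uniform copy produces $G_r$. The relative entropy between the two laws of the triple is $I(\kappa_U;s'\mid\kappa_L)$.

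Order the unlisted pairs, and put $\iota_e=I(\kappa_e;s'\mid\kappa_L,\kappa_{<e})$ for each such pair $e$. These numbers depend only on $s$, and their sum is at most $B$. The chain rule and the independence of the pads give
$$I(\kappa_U;s'\mid\kappa_L)\le\sum_{e\in U}\iota_e.$$
Given only $s_r=s$, each unlisted pair belongs to $U$ with probability at most $R^{-4}$. The expected relative entropy is therefore at most $BR^{-4}\le R^{-3}$.

By Pinsker's and Jensen's inequalities, the laws of $\Phi$ in $G_{r-1}$ and $G_r$ are within $R^{-3/2}$. Summing over $r$ finishes the proof. □

### 4.3. Exposed tokens wear out

**Lemma 4.** *For sufficiently large $R$, every reader with memory $B\le\sqrt R\log R/1000$ has $\mathbb E\Phi\ge0.4$.*

**Proof.** Fix the reader's random string. By Lemma 3, it suffices to show that $\mathbb E\Phi\ge0.45-o(1)$ in the censored game. All $o(1)$ terms below are uniform over readers. Put
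$$N=\Big\lceil\frac{B}{2\log R}\Big\rceil+1\le\frac{\sqrt R}{1000},\qquad J=\{j:v_{1,j}\in X_1\}.$$

Call round $r$ *regular* if $|X_r|\le N$ and every exposed node in branch $h_r$ equals $v_{r,j}$ for some $j\in J$. Let $\rho$ be the first irregular round, or $R+1$ if there is none. The event $\{r<\rho\}$ is determined by $\mathcal F_r$.

*Step 1: all rounds are regular with high probability.* For fixed $s$ and $v$, at most $R^4$ keys are listed. A uniform key is therefore listed with probability at most $R^{-6}$. We bound three bad events.

(i) The keys $\lambda_r$ are independent and uniform. A union bound over memory values and sets of $N$ nodes gives
$$\Pr(|X_r|\ge N)\le2^B(R^4R^{-6})^N\le R^{-2}.$$

(ii) In the censored game, $s_{r+1}$ depends on $\lambda_{r+1}$ only through the keys of the nodes $\mathrm{next}_r(v,\pm1)$ with $v\in X_r$. Given these keys and all other variables drawn so far, the remaining keys are uniform. The probability that any other node is exposed in round $r+1$ is thus at most $R^{-2}$. Likewise, except with probability $R^{-2}$, only nodes $(1,j,0)$ are exposed in round 1.

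(iii) The map $F_r$ is independent of $(\mathcal F_r,a_r)$. Suppose round $r$ is regular, and consider the pairs $(h,a)\ne(h_r,a_r)$ for which branch $h$ contains an exposed node. The probability that one of them satisfies $F_r(h,a)=h_{r+1}$ is at most $2N/R^2$.

If round $r$ is regular and these events are avoided, every exposed node in branch $h_{r+1}$ is the $a_r$-successor of an exposed node in branch $h_r$. Round $r+1$ is then regular. Hence
$$\Pr(\rho\le R)=O(N/R)=o(1).$$

*Step 2: accuracy raises the scores of the tokens in $J$.* Write $\beta_r=\beta_{r,h_r}$, and let $z_{r,j}$ be the score of $v_{r,j}$. Condition on $\mathcal F_r$, with $r<\rho$. Let $J_r$ be the set of unretired tokens in $J$, and abbreviate the signs at $v_{r,j}$ to $q_j,q_j'$.

The answer $a_r$ is a function of $(q_j)_{j\in J_r}$, the pads, the replaced ciphertexts, and the signs in other branches. The last three are independent of the bias and signs in branch $h_r$. Since $\beta_r$ is uniform, Laplace's rule of succession gives
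$$\mathbb E\big[\beta_r\mid(q_j)_{j\in J_r}\big]=\frac{\sum_{j\in J_r}q_j}{|J_r|+2}.$$
Consequently,
$$\mathbb E\Big[a_r\sum_{j\in J_r}q_j\Big]=(|J_r|+2)\,\mathbb E[a_r\beta_r],\qquad
\mathbb E\Big[a_r\sum_{j\in J_r}q'_j\Big]=|J_r|\,\mathbb E[a_r\beta_r].$$
Subtracting, we obtain on the event $\{r<\rho\}$ that
$$\mathbb E\Big[\sum_{j\in J}(z_{r+1,j}-z_{r,j})\,\Big|\,\mathcal F_r\Big]=\mathbb E[a_r\beta_r\mid\mathcal F_r].$$
Sum this over $r<\rho$. The left side telescopes, and $\sum_{j\in J}z_{\rho,j}\le N\theta$. Together with Step 1, this gives
$$\frac1R\sum_r\mathbb E[a_r\beta_r]\le\frac{N\theta}{R}+o(1)\le0.01+o(1).\tag{1}$$

*Step 3: few other tokens retire.* Let $j\notin J$ and $r<\rho$. Given $\mathcal F_r$ and $\beta_r$, the answer is independent of $q_j$ and $q'_j$, which have equal means. The score of $j$, stopped at $\rho$, is therefore a martingale with increments of size at most one. Its second moment is at most $R$, so it reaches $\pm\theta$ with probability at most $R/\theta^2=0.01$.

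Since $N/R=o(1)$ and $\Pr(\rho\le R)=o(1)$, the expected fraction of retired tokens in any round is at most $0.01+o(1)$. Given $\mathcal F_r$ and $\beta_r$, the signs of the unretired tokens are independent with mean $\beta_r$. Hence
$$\mathbb E|\bar q_r-\beta_r|\le R^{-1/2}+0.02+o(1).\tag{2}$$

Finally,
$$|\bar q_r|-a_r\bar q_r\ge|\beta_r|-a_r\beta_r-2|\bar q_r-\beta_r|,$$
and $\mathbb E|\beta_r|=1/2$. Equations (1) and (2) give $\mathbb E\Phi\ge0.45-o(1)$. □

### 4.4. Chains of achievement commitments

Our first embedding uses recipients of the kind studied in [1]. Each holds a single achievement commitment and replans when the precondition arrives.

**Theorem 2.** *For all large $n$, there is a family of chains of $n$ agents, with achievement features, common public data, and horizon $\mathrm{poly}(n)$, with the following property. Every scheme that uses opportunistic policies and has risk below $1/20$ on every chain in the family has size $\Omega(\sqrt n\log n)$.*

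**Proof.** Take the largest power of four $R$ with $4R+1\le n$. Use one agent for Start. In each round, use four agents: one for Pad, one for Ask, a *judge*, and one for Move. Append idle agents if necessary.

Encode the bits carried when walking a token as integers in $[Q]$, where $Q=\mathrm{poly}(R)$ is even. Agent $i$ transmits $y\in[Q]$ by toggling at time $2iQ+y$. The Start agent draws a uniform token and transmits its node and key.

Each later agent can use its precondition once during its provider's window of $Q$ steps. Using it at offset $y$ earns $(Q+1-y)/(2Q)$. Its dynamics then perform its step of the walk on $y$ and transmit the result. Immediate use is strictly optimal, so an opportunistic agent reads exactly the transmitted value.

The Ask agent encodes the sign $+1$ in the first half of its window and $-1$ in the second half. At time 0, the judge also chooses $a_r\in\{\pm1\}$. Choosing $-1$ earns an additional $1/4$. Choosing $+1$ earns an additional $1/2$ if the precondition is used in the first half of the window. The judge appends $a_r$ to the bits that it passes on. Since its policy is deterministic, $a_r$ is the same for every token.

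The judge's suboptimality is thus $(|\bar q_r|-a_r\bar q_r)/8$, and the largest suboptimality in the chain is at least $\Phi/8$. Running a scheme of size $b$ along the chain defines a reader with memory $b$. If $b\le\sqrt R\log R/1000$, Lemma 4 shows that the risk is at least $1/20$ for some choice of tables. □

Theorem 1(b) uses opportunistic policies and $O(\log H)$ bits per list entry. It therefore matches this bound up to a factor of $O(\log^{3/2}n)$.

### 4.5. Simple networks with arbitrary policies

Theorem 2 does not cover agents that ignore early arrivals or randomize their decisions. We now remove these restrictions, using only one-bit features. The construction must compute correctly even when every agent spends its allowance of suboptimality on disrupting the computation. We begin with a standard gadget [20,21].

**Lemma 5.** *There is a constant $0<\eta\le1/400$ with the following property. Suppose gates use independent randomness, and each errs with probability at most $2\eta$ on every input. For each power of two $w$, there is a circuit of $O(w)$ gates of fan-in at most two, called a decoder, that outputs $c$ with probability at least $0.99$ whenever at least $0.9w$ of its $w$ inputs equal $c$.*

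**Proof.** We repeatedly halve the number of wires. Let each of $w/2$ outputs be the majority of 401 inputs, chosen independently at random. A fixed set of at most $w/10$ inputs supplies a majority to a given output with probability at most $e^{-128}$. Since
$$2^w\,2^{w/2}\,e^{-128w/100}<1,$$
some wiring ensures that every such set supplies a majority to fewer than $2\%$ of the outputs.

Compute each majority by its own constant-size circuit. For small $\eta$, each of these circuits errs with probability at most $0.02$, independently given the inputs. By Hoeffding's inequality, more than $8\%$ err with probability at most $e^{-0.0036w}$. Otherwise at least $90\%$ of the outputs equal $c$.

Stop when at most $w_0$ wires remain, where the constant $w_0$ is large enough that these failure probabilities sum to at most $0.005$. Then compute the majority of the remaining wires. For small $\eta$, this last circuit errs with probability at most $0.005$. □

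Fix this $\eta$ and put $\epsilon_1=\eta^3/2$. Agent $i$'s feature can toggle only at time $5i$, and preconditions are used only after their toggling times. The construction is therefore the same for achievement and maintenance. There are three kinds of agents.

- A *coin* has no providers and no choices. Its bit is uniform.
- A *gate* has a Boolean function $g$ and at most two providers. It has one opportunity to use each precondition, and earns $1/2$ for each use. Its bit is $g$ applied to its pattern of uses, flipped with probability $\eta$.
- A *bettor* has one provider and a threshold $t$. At time 0 it bets or passes. Passing earns $t$. Betting earns 1 if it later uses the precondition. Its bit indicates whether it bet, flipped with probability $\eta$.

All three satisfy Assumption 1, and only bettors are reliant. We say that a bettor is *settled at $c$* if its bit equals $c$ with probability at least $1-2\eta$.

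**Lemma 6.** *Suppose every agent has suboptimality at most $\epsilon_1$.*

*(a) For every value $x$ of its providers' bits, a gate's bit differs from $g(x)$ with probability at most $2\eta$.*

*(b) If a bettor's provider has bit 1 with probability $\xi$, and $|\xi-t|\ge0.03$, then the bettor is settled at $1_{\{\xi>t\}}$.*

**Proof.** Given the earlier bits, every bit takes either value with probability at least $\eta$. Each $x$ therefore has probability at least $\eta^2$. Skipping an available precondition costs $1/2$, so given $x$ the gate skips one with probability at most $2\epsilon_1/\eta^2=\eta$.

In (b), the bettor takes the inferior action with probability at most $\epsilon_1/0.03\le\eta$. In both cases the flip adds at most $\eta$. □

*Simulating circuits.* A *bundle* is a set of $w$ agents. It *carries* $c$ if at least $0.9w$ of their bits equal $c$.

Given a Boolean circuit of size $S$ and fan-in at most two, replace each of its gates by $w$ disjoint subnetworks. Each subnetwork consists of a decoder for each input bundle, a gate agent that computes the function, and a final gate agent, the *relay*, that copies the result. The $w$ relays form the output bundle. A random input is represented by $w$ gates that copy one coin. We also allow an input bundle to consist of $w$ bettors settled at a common value.

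Assume the hypothesis of Lemma 6. Given input bundles that carry the correct bits, the subnetworks err independently, each with probability at most $0.02+4\eta\le0.03$. The output bundle therefore fails with probability at most $e^{-w/200}$. The same bound holds for both kinds of input bundle.

For a suitable power of two $w=O(\log S)$, all bundles are correct with probability at least $0.99$. One further decoder then yields any chosen bit of the circuit, on a single feature, with error probability at most $0.02$.

**Theorem 3.** *There is a constant $\epsilon_0>0$ such that, for all large $k$, there is a family of simple networks with common public data, $\mathrm{poly}(k)$ agents, and at most $k$ reliant agents, with the following property. Every commitment scheme with risk at most $\epsilon_0$ on every network in the family has size*
$$\Omega\big(\sqrt k/\log^{3/2}k\big).$$
*Every reliant agent in these networks has one provider. The features may all be of achievement type, or all of maintenance type.*

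**Proof.** *Construction.* Write the walk of a uniformly random token as a circuit of size $\mathrm{poly}(R)$, with one block for each table. Table entries are constant gates feeding multiplexers, so the wiring does not depend on them. Simulate this circuit as above, with $w=O(\log R)$.

Number the agents block by block, assigning the relays of each block's output bundles to the next block. Then $O(\log^2R)$ edges join consecutive blocks, and no edge skips a block.

The answer of round $r$ is produced inside the block for $\mathrm{Ask}_r$:

1. A decoder converts the recovered sign into a single bit, with 1 representing $+1$.
2. This bit is the precondition of a bettor with threshold $1/2$, the *judge*.
3. The judge is followed by a path of $2\log R$ bettors, each the provider of the next. Their thresholds are drawn independently and uniformly from $\{1/3,2/3\}$.
4. The last bettor on the path is the provider of $w$ bettors with threshold $1/2$. These form the input bundle for the answer.

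The family consists of the networks obtained from all choices of tables and thresholds. Each has $O(R\log R)$ bettors, so we may take $R=\Theta(k/\log k)$.

*A scheme defines a reader.* The reader draws the thresholds itself and runs the scheme block by block. It retains only the commitments that pass between blocks, so a scheme of size $b$ gives memory $B=O(b\log^2R)$. It outputs $a_r=+1$ if the last bettor on the $r$th path bets with probability at least $1/2$, and $a_r=-1$ otherwise.

*The paths settle.* A bettor's threshold is independent of all planning done before it. Whatever its provider's probability $\xi$ is, at least one of the two thresholds is at distance at least $1/6$ from $\xi$. Hence, except with probability $R\cdot2^{-2\log R}=1/R$, every path contains a bettor with such a margin.

Put $\epsilon_0=\epsilon_1/100$. If the risk is at most $\epsilon_0$, Markov's inequality shows that all suboptimalities are at most $\epsilon_1$ with probability at least $0.99$.

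Fix tables, thresholds and planning coins for which both events occur. By Lemma 6(b), every path contains a settled bettor. The same lemma shows that a bettor whose provider is settled is settled at the same value. Thus, for every $r$, all bettors in the answer bundle are settled at the bit representing $a_r$.

*The reader is accurate.* The network now simulates the walk with the fixed answers $a_1,\dots,a_R$. The judge's precondition in round $r$ therefore holds with probability within $0.02$ of $(1+\bar q_r)/2$.

If $|\bar q_r|\ge0.1$, the judge has margin at least $0.03$. The judge and its whole path then settle at the sign of $\bar q_r$, so the $r$th term of $\Phi$ is zero. Otherwise that term is at most $0.2$. Allowing for the exceptional events,
$$\mathbb E\Phi\le0.2+2(0.01+1/R)<0.4.$$
Lemma 4 forces $B>\sqrt R\log R/1000$. Hence $b=\Omega(\sqrt R/\log R)=\Omega(\sqrt k/\log^{3/2}k)$. □

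Conventional commitments are deterministic functions of what the provider knows. For these, the same gadgets show that forwarding the whole upstream network, as in Proposition 1, is nearly optimal.

**Theorem 4.** *A deterministic scheme with risk at most $\epsilon_1$ on all simple networks of $n$ agents with one reliant agent has size $\Omega(n/\log^4n)$.*

**Proof.** Let $M$ be a power of two, and simulate a circuit with two blocks. The first holds $x\in\{0,1\}^M$, draws a uniform $j\in[M]$, and outputs $(j,x_j)$. The second holds $y\in\{0,1\}^M$, computes $x_j\oplus y_j$, and decodes the result for a bettor with threshold $1/8$. There are $O(M\log^2M)$ agents, so after adding idle agents we may take $M=\Theta(n/\log^2n)$. Only $O(\log^2M)$ edges join the blocks.

By the Gilbert–Varshamov bound, there are $2^{\Omega(M)}$ strings at pairwise Hamming distance at least $M/4$. Unless $b\log^2M=\Omega(M)$, two of them, $x$ and $x'$, produce the same commitments between the blocks.

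Set $y=x$. The bettor adopts the same policy whether the first block holds $x$ or $x'$. Its precondition holds with probability at most $0.02$ in the first case, and at least $0.23$ in the second. By Lemma 6(b), it would have to be settled at both 0 and 1, which is impossible. □

### 4.6. Summary

At a small constant risk, one-bit features need only logarithmic commitments when each agent has one provider. With two providers per agent, the worst-case size is nearly linear in $n$ for deterministic schemes. For randomized schemes it is $\sqrt k$ up to logarithmic factors.

## 5. Conclusion

We have determined, up to logarithmic factors, how much a commitment must specify in simple acyclic networks. No language of bounded or polylogarithmic size keeps every agent nearly optimal on all of them, even when there is no uncertainty about toggling times. Lists of scenarios, read with added noise, have nearly the smallest possible size. The obstruction is the same for achievement and maintenance, so it is separate from the asymmetry found in [1].

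The results have several limits. They concern each agent's best response, and do not address the joint optimum. The lower bounds assume a single downstream pass, and the scenario scheme requires a provider to fix its policy before issuing its list. Theorem 3 uses a very small constant risk, requires all agents to be nearly optimal together, and assumes that they randomize independently during execution. It is tight in $k$. In terms of $n$ alone, it places the size needed on simple networks between $n^{\Omega(1)}$ and $O(\sqrt{n\log n})$.

Closing that gap, treating cyclic networks, and determining whether two-way negotiation can beat the square-root law remain open.
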